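\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\BB}{\mathcal{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand*{\QEDA}{\hfill\ensuremath{\blacksquare}}

\begin{document}

\title{Core and Competitive Equilibrium in Electricity Markets:\\ A Short Proof by Eliminating Prices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Karaca and Kamgarpour proved that an electricity market mechanism is core-selecting exactly when its payments arise from a competitive equilibrium in nonlinear, bidder-dependent prices. We give a short proof that obtains both directions from one identity. The bidders' equilibrium conditions put a ceiling on the prices, so it suffices to test the operator's condition at that ceiling. Expanding the test yields the core inequalities. As in the original proof, bids vanish at zero, the dispatch problem has an optimal solution, and a price may be infinite at quantities that the bidder does not offer. Costs and constraints may be nonconvex, and exchanges are included. We also characterize when the prices can be finite everywhere. This holds if the bids and the second stage cost are bounded below, but not in every market.
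\end{abstract}

\section{Introduction}\label{sec:intro}

An electricity market operator collects bids, computes a least-cost dispatch, and pays the bidders. The payments can be justified in two ways. They may be stable, in that no group of bidders can offer the operator a better deal. Mechanisms with this property are called core-selecting~\cite{DM,KSWK}. They may also be competitive, in that they come from prices at which the bidders and the operator all find the dispatch optimal. Start-up costs and power flow constraints can rule out linear prices of this kind, so nonlinear prices are of interest.

The agreement of these two notions goes back to Shapley and Shubik~\cite{SS} for the assignment game. Bikhchandani and Ostroy~\cite{BO} established it for single-seller package auctions through linear programming duality, see also Parkes~\cite{P}. Karaca and Kamgarpour~\cite[Theorem~1]{KK} extended it to continuous goods, second stage costs, and arbitrary constraints. Their proof starts from an efficiency lemma and treats the two directions separately. One direction introduces an auxiliary optimization problem for each coalition and compares its solution with two other allocations. The other writes down prices, checks accepted and rejected bidders in turn, and handles the operator by contradiction. The thesis~\cite{K} follows the same plan. We know of no other proof for this model.

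We replace these arguments by an elimination of the prices. Once the utilities are fixed, equilibrium amounts to upper bounds on the prices and a lower bound on the operator's expenditure. A solution therefore exists if and only if the largest admissible prices form one. Each of these prices is a minimum of two terms, and expanding their sum gives one term for each coalition.

Two ingredients are borrowed. The largest prices turn out to be those written down in~\cite{KK}. They are the procurement version of the truthful, or profit-target, bids that Bernheim and Whinston~\cite{BW} and Ausubel and Milgrom~\cite{AM} related to coalition inequalities. The idea of testing all coalitions by one optimization with shifted bids underlies the constraint generation method of Day and Raghavan~\cite{DR}. Our point is that, by monotonicity, this test also decides whether any equilibrium prices exist.

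The paper makes two contributions. First, we prove the theorem of~\cite{KK} in its original generality, with no preliminary lemma, duality, or case distinction. Efficiency of equilibrium follows from the proof instead of preceding it. Second, we settle a point of definition. Prices are declared real-valued in~\cite{KK}, but those constructed there equal $+\infty$ at quantities that are not offered. Our main theorem allows such values as well. We then give a necessary and sufficient condition for avoiding them, and a market where they cannot be avoided.

Section~\ref{sec:model} sets up the market, Section~\ref{sec:results} states the results, and Section~\ref{sec:examples} works out two examples. The appendices contain the proofs, which use no outside result.

\section{Market and Mechanism Framework}\label{sec:model}

We use the model of~\cite{KK}. There is an operator, indexed by $0$, and a finite set $L$ of bidders. Quantities lie in $Q=\R^t_+$ for a one-sided auction and in $Q=\R^t$ for an exchange. Bidder $l$ submits a function $b_l:\X_l\to\R$ with $0\in\X_l\subseteq Q$ and $b_l(0)=0$. We set $b_l=+\infty$ on $Q\setminus\X_l$ and write $\BB=\{b_l\}_{l\in L}$.

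The operator chooses an allocation $x\in Q^L$ and further variables $y$, at an additional cost $d(x,y)\in\R$, from the set
\[
Z=\{(x,y)\mid h(x,y)=0,\ g(x,y)\le 0\}.
\]
The functions $d$, $g$, $h$ are arbitrary. The least cost of operating with the bidders in $S\subseteq L$ is
\begin{equation}\label{eq:J}
J(\BB_S)=\inf\Big\{d(x,y)+\sum_{l\in S}b_l(x_l)\ \Big|\ (x,y)\in Z,\ x_l=0\ \ \forall l\notin S\Big\},
\end{equation}
where $\inf\emptyset=+\infty$. The case $S=L$ is the \emph{dispatch problem}, with value $J(\BB)$. Throughout, we consider profiles for which it has an optimal solution of finite cost.

For each such profile, a \emph{mechanism} selects an \emph{outcome}, which consists of an optimal dispatch $(x^*,y^*)$ and payments $p_l\in\R$. The revealed utilities are
\begin{equation}\label{eq:u}
u_l=p_l-b_l(x_l^*),\qquad u_0=-d(x^*,y^*)-\sum_{l\in L}p_l.
\end{equation}
Since the dispatch is optimal, they satisfy $u_0+\sum_{l\in L}u_l=-J(\BB)$.

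\section{Core-Selecting Mechanisms and Equilibrium Prices}\label{sec:results}

\subsection{Equivalence via elimination of prices}

The \emph{core} consists of the utility vectors with total $-J(\BB)$ such that
\begin{equation}\label{eq:core}
u_l\ge0\quad\forall l\in L,\qquad\qquad u_0+\sum_{l\in S}u_l\ge-J(\BB_S)\quad\forall S\subseteq L.
\end{equation}
The revealed utilities always have the required total, so only~\eqref{eq:core} needs to be checked. A mechanism is \emph{core-selecting} if its revealed utilities lie in the core for every profile.

A \emph{price function} for bidder $l$ is a map $\psi_l:Q\to\R\cup\{+\infty\}$ that is finite on $\X_l$ and has $\psi_l(0)=0$.

\begin{definition}\label{def:ce}
A point $(x^*,y^*)\in Z$ and price functions $\{\psi_l\}_{l\in L}$ form a competitive equilibrium for $\BB$ if
\begin{itemize}
\item[(i)] $x_l^*$ maximizes $\psi_l-b_l$ over $\X_l$, for every $l\in L$;
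\item[(ii)] $(x^*,y^*)$ minimizes $d(x,y)+\sum_{l\in L}\psi_l(x_l)$ over $Z$.
\end{itemize}
Price functions support an outcome if they form a competitive equilibrium with its dispatch and $\psi_l(x_l^*)=p_l$ for every $l\in L$.
\end{definition}

A mechanism \emph{ensures the existence of a competitive equilibrium} if, for every profile, some price functions support its outcome.\footnote{In~\cite{KK}, equilibrium is defined for the true costs. Any profile could be the true one, so the requirement is applied there to every profile, as it is here. Condition (ii) is written there as a minimization over $y$ followed by one over $x$. This is equivalent, since an optimal dispatch already chooses the best $y$ for $x^*$.} The following is Theorem~1 of~\cite{KK}, stated profile by profile.

\begin{theorem}\label{thm:main}
In the model of Section~\ref{sec:model}, an outcome has its revealed utilities in the core if and only if some price functions support it. Hence the core-selecting mechanisms are precisely those that ensure the existence of a competitive equilibrium.
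\end{theorem}

Appendix~\ref{app:main} contains the proof. Its central object is the price ceiling
\begin{equation}\label{eq:ceiling}
\bar\psi_l=\min\{\delta,\ b_l+u_l\},\qquad\text{where }\delta(0)=0\text{ and }\delta=+\infty\text{ elsewhere.}
\end{equation}
The two terms describe two options for the operator. It can leave bidder $l$ out, which is free but forces $x_l=0$. It can also admit the bidder for a fee $u_l$ and buy any quantity at the bid price. Taking one option for each bidder is the same as choosing a coalition.

The proof yields two further facts, verified in Appendix~\ref{app:cor}. The second is the efficiency statement of~\cite[Lemma~1]{KK}.

\begin{corollary}\label{cor}
(a) For an outcome with revealed utilities in the core, $\{\bar\psi_l\}_{l\in L}$ are the pointwise largest supporting price functions. (b) In every competitive equilibrium, $(x^*,y^*)$ solves the dispatch problem.
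\end{corollary}

\subsection{Real-valued prices}

Like the prices constructed in~\cite{KK}, the ceiling is infinite outside $\X_l$. Whether finite values can be used there depends on the market and the bids, but not on the chosen point of the core.

\begin{theorem}\label{thm:finite}
Consider an outcome with revealed utilities in the core. It is supported by price functions that are finite on all of $Q$ if and only if there are functions $a_l:Q\to\R$ with $a_l\le b_l$ such that $d(x,y)+\sum_{l\in L}a_l(x_l)$ is bounded below on $Z$.
\end{theorem}

The proof is given in Appendix~\ref{app:finite}. If the bids are bounded below and $d$ is bounded below on $Z$, then constant functions $a_l$ meet the condition. This includes every one-sided auction with nonnegative bids and a nonnegative second stage cost. If $\X_l=Q$ for all $l$, then $a_l=b_l$ meets it. In both cases, Theorem~\ref{thm:main} holds with real-valued prices.

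\section{Numerical Examples}\label{sec:examples}

\subsection{An auction with block bids}

We take the data of~\cite[Example~1]{KSWK}. The operator needs at least $800$~MW, and $d=0$. Bidders 1 and 2 each offer a block of $400$~MW, for \$100 and \$400 respectively. Bidder 3 offers a block of $800$~MW for \$600. The dispatch accepts the first two blocks, and bidder 3 is paid nothing.

For $u_1,u_2\ge0$, the ceiling prices of the three blocks are $100+u_1$, $400+u_2$, and $600$. At these prices, the operator keeps the dispatch exactly when $u_1+u_2\le100$. This is the core inequality for $S=\{3\}$. The Vickrey--Clarke--Groves payments give $u_1=u_2=100$, so no prices support them.

\subsection{A market that requires infinite prices}

Let $Q=\R_+$, $\X_1=[0,1]$, and $\X_2=\R_+$, with both bids equal to zero on their domains. There are no constraints and no variables $y$, and $d(x)=(1-x_1)x_2$. Then $J(\BB_S)=0$ for every $S$, and the outcome with $x^*=0$ and zero payments has its utilities in the core.

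For any real-valued $a_l\le b_l$, we have
\[
d(2,x_2)+a_1(2)+a_2(x_2)\le a_1(2)-x_2\longrightarrow-\infty\qquad\text{as }x_2\to\infty.
\]
By Theorem~\ref{thm:finite}, no real-valued prices support this outcome. Thus the infinite values used in~\cite{KK} and in Theorem~\ref{thm:main} cannot be excluded in the general model.

\section{Conclusion}

For fixed utilities, the existence of equilibrium prices is decided by the largest prices that the bidders' conditions permit. At those prices, the operator's condition expands into the core inequalities. This proves the theorem of Karaca and Kamgarpour in both directions at once. Truncating the same prices makes them finite whenever finite supporting prices exist.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Fix a profile and an outcome. Price functions support the outcome if and only if
\begin{align}
\psi_l&\le b_l+u_l&&\text{on }Q,\text{ for all }l\in L,\tag{A}\label{eq:A}\\
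d(x,y)+\sum_{l\in L}\psi_l(x_l)&\ge-u_0&&\text{on }Z.\tag{B}\label{eq:B}
\end{align}
Indeed, given the equalities $\psi_l(x_l^*)=p_l$, these are conditions (i) and (ii) rewritten using~\eqref{eq:u}. The equalities in turn follow from~\eqref{eq:A} and~\eqref{eq:B}, which at $(x^*,y^*)$ read $\psi_l(x_l^*)\le p_l$ and $\sum_l\psi_l(x_l^*)\ge\sum_lp_l$.

At the origin, \eqref{eq:A} says $u_l\ge0$. The core requires this too, so we may assume it. Then $\bar\psi_l=\min\{\delta,b_l+u_l\}$ vanishes at $0$ and equals $b_l+u_l$ elsewhere, so it is the largest price function satisfying~\eqref{eq:A}. Raising prices preserves~\eqref{eq:B}. Hence supporting prices exist if and only if $\bar\psi$ satisfies~\eqref{eq:B}.

A sum of minima is the minimum over all choices of one term from each. Letting $S$ be the set of bidders for which $b_l+u_l$ is chosen, we obtain
\begin{align*}
\inf_Z\Big[d(x,y)+\sum_{l\in L}\bar\psi_l(x_l)\Big]
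&=\min_{S\subseteq L}\ \inf_Z\Big[d(x,y)+\sum_{l\in S}\big(b_l(x_l)+u_l\big)+\sum_{l\notin S}\delta(x_l)\Big]\\
&=\min_{S\subseteq L}\Big[J(\BB_S)+\sum_{l\in S}u_l\Big].
\end{align*}
Condition~\eqref{eq:B} for $\bar\psi$ says that the first expression is at least $-u_0$. The coalition inequalities in~\eqref{eq:core} say the same of the last. \QEDA

\section{Proof of Corollary~\ref{cor}}\label{app:cor}

Part (a) was shown in Appendix~\ref{app:main}. For (b), take any competitive equilibrium, set $p_l=\psi_l(x_l^*)$, and define $u$ by~\eqref{eq:u}. The derivation of~\eqref{eq:core} in Appendix~\ref{app:main} did not use the optimality of $(x^*,y^*)$ for the dispatch problem, so it applies here. For $S=L$, it gives $d(x^*,y^*)+\sum_lb_l(x_l^*)\le J(\BB)$. \QEDA

\section{Proof of Theorem~\ref{thm:finite}}\label{app:finite}

($\Longrightarrow$) Given real-valued supporting prices, take $a_l=\psi_l-u_l$. Then \eqref{eq:A} gives $a_l\le b_l$, and \eqref{eq:B} gives the lower bound $-u_0-\sum_lu_l$.

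($\Longleftarrow$) Suppose that $a_l\le b_l$ and $d+\sum_la_l\ge m$ on $Z$. Choose $M\ge0$ with $m+M\ge-u_0$ and $a_l(0)+M\ge0$ for all $l$, and put
\[
\psi_l=\min\{\bar\psi_l,\ a_l+M\}.
\]
These functions are real-valued, vanish at $0$, and satisfy~\eqref{eq:A}. Moreover $\psi_l\ge a_l$, because $\bar\psi_l\ge b_l\ge a_l$.

To check~\eqref{eq:B}, let $(x,y)\in Z$. If $\psi_l(x_l)=\bar\psi_l(x_l)$ for all $l$, the inequality holds because $\bar\psi$ supports the outcome. Otherwise $\psi_k(x_k)=a_k(x_k)+M$ for some $k$, and its left side is at least $m+M\ge-u_0$. By the first paragraph of Appendix~\ref{app:main}, these prices support the outcome. \QEDA

\begin{thebibliography}{10}

\bibitem{DM} R.~Day and P.~Milgrom, ``Core-selecting package auctions,'' \emph{International Journal of Game Theory}, vol.~36, pp.~393--407, 2008.

\bibitem{KSWK} O.~Karaca, P.~G. Sessa, N.~Walton, and M.~Kamgarpour, ``Designing coalition-proof reverse auctions over continuous goods,'' arXiv:1711.06774, version of December 2018.

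\bibitem{SS} L.~S. Shapley and M.~Shubik, ``The assignment game I: The core,'' \emph{International Journal of Game Theory}, vol.~1, pp.~111--130, 1971.

\bibitem{BO} S.~Bikhchandani and J.~M. Ostroy, ``The package assignment model,'' \emph{Journal of Economic Theory}, vol.~107, no.~2, pp.~377--406, 2002.

\bibitem{P} D.~C. Parkes, ``On indirect and direct implementations of core outcomes in combinatorial auctions,'' Harvard University, Technical Report, 2002.

\bibitem{KK} O.~Karaca and M.~Kamgarpour, ``Core-selecting mechanisms in electricity markets,'' arXiv:1811.09646, 2018.

\bibitem{K} O.~Karaca, ``On the theory and applications of mechanism design and coalitional games in electricity markets,'' Ph.D. dissertation, ETH Z\"urich, arXiv:2012.05047, 2020.

\bibitem{BW} B.~D. Bernheim and M.~D. Whinston, ``Menu auctions, resource allocation, and economic influence,'' \emph{Quarterly Journal of Economics}, vol.~101, no.~1, pp.~1--31, 1986.

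\bibitem{AM} L.~M. Ausubel and P.~R. Milgrom, ``Ascending auctions with package bidding,'' \emph{Frontiers of Theoretical Economics}, vol.~1, no.~1, Article~1, 2002.

\bibitem{DR} R.~W. Day and S.~Raghavan, ``Fair payments for efficient allocations in public sector combinatorial auctions,'' \emph{Management Science}, vol.~53, no.~9, pp.~1389--1406, 2007.

\end{thebibliography}

\end{document}
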